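\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\pos}[1]{\left[#1\right]_+}

\title{The Sample Complexity of Constant Regret in\\ Nonstationary Online Resource Allocation}
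\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation over $T$ periods with finitely many
request types and actions. The arrival probabilities are unknown, are at least
$\delta>0$, and otherwise vary arbitrarily over time. Li and Zhang (2026)
attain constant regret with a first-order policy that reads a complete
historical sample path, that is, $T$ samples. We determine how many samples are
needed when the decision maker can choose the periods in which they are taken.
For every instance and all but at most two values of $\delta$, the minimax
regret with $n$ samples in total is, up to an additive constant, either zero,
of order $Te^{-\Theta(n)}$, or of order $Te^{-\Theta(\sqrt n)}$. The number of
samples needed for constant regret is therefore $0$, $\Theta(\log T)$, or
$\Theta(\log^2T)$. All three cases occur, and the lower bounds allow adaptive
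sampling. With a suitable sampling design, the first-order policy needs only
$O(\log^2T)$ samples on every instance. For a problem with one resource and two
fares, the number needed is $(1+O(\delta))\log^2T/(2\delta^2)$.
\end{abstract}

\section{Introduction}

We consider a decision maker who allocates fixed stocks of several resources to
$T$ requests that arrive one at a time. Each request has one of finitely many
types and must at once be rejected or served in one of finitely many ways.
Network revenue management (NRM) and online order fulfillment are standard
examples. The regret of a policy is its expected shortfall from the best
allocation in hindsight. The requests are independent, but their distribution
is unknown and may differ in every period. Past requests then say nothing about
future ones, so any knowledge of future demand must come from historical data.
Our subject is the amount of data needed to keep the regret bounded as $T$
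grows.

When the arrival distribution is known, bounded regret was obtained by
\citet{jasin_kumar_2012} for nondegenerate problems. Nondegeneracy was removed
by \citet{arlotto_gurvich_2019} for the multisecretary problem and by
\citet{bumpensanti_wang_2020} and \citet{vera_banerjee_2021} for networks. The
last paper also covers known time-varying probabilities.

For unknown time-varying distributions, the usual assumption is one historical
sample from each period. With these $T$ samples, \citet{balseiro_et_al_2023}
obtain $\widetilde O(\sqrt T)$ regret for one resource, and
\citet{ghuge_singla_wang_2025} obtain a near-optimal competitive ratio for
several. With continuous rewards and further regularity,
\citet{feng_jiang_wang_2026} and \citet{xu_et_al_2026} prove regret bounds of
$O(\log^3T)$ and $O(\log^2T)$, respectively. Both describe one sample per
period as minimal data, and the latter give an example in which the regret is
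linear without data. For finitely many types whose probabilities are bounded
away from zero, \citet{li_zhang_2026} show that one sample per period yields
\emph{constant} regret. Their policy takes one gradient step per period and
solves no linear program (LP).

\citet{faw_singla_wang_2026} allow fewer samples, taken in $n$ uniformly random
periods, and treat general request distributions. When capacities are
proportional to $T$, their guarantee corresponds to a loss of
$\widetilde O(T/\sqrt n)$. None of these results shows whether constant regret
needs a number of samples proportional to $T$, or how the answer depends on the
allocation problem.

\subsection{Main results}

We answer both questions in the model of \citet{li_zhang_2026}. The decision
maker takes $n$ samples in periods of its choice, and every arrival probability
is at least $\delta$. We prove that every instance, for all but at most two
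values of $\delta$, falls into one of three cases
(Theorem~\ref{thm:trichotomy}):
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item constant regret is attainable with no samples;
\item the minimax regret decays as $Te^{-\Theta(n)}$, and constant regret takes
$\Theta(\log T)$ samples;
\item the minimax regret decays as $Te^{-\Theta(\sqrt n)}$, and constant regret
takes $\Theta(\log^2T)$ samples.
\end{itemize}
The case is determined by a condition on the fluid LP. Degeneracy and ties are
allowed. In the last case, even a regret of $T^{0.99}$ requires
$\Omega(\log^2T)$ samples.

The first-order policy of \citet{li_zhang_2026} attains the last rate on every
instance when its historical path is filled in from $n$ samples clustered near
the end of the horizon (Theorem~\ref{thm:first-order}). Thus its data
requirement can be lowered from $T$ to order $\log^2T$, and no policy can lower
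it further in general. For a problem with one resource and two fares, we also
find the constant in the exponent as $\delta\to0$: the minimax regret behaves
as $T\exp(-(1+O(\delta))\,\delta\sqrt{2n})$ (Theorem~\ref{thm:two-fare}). The
choice of periods is essential, since sampling uniformly random periods needs
$\Omega(T)$ samples for constant regret on this problem. Finally, the
intermediate case occurs in fulfillment from two warehouses, but never in
accept/reject NRM with generic rewards.

The main step is the lower bound in the last case. We show that if uncertainty
about arbitrarily short final portions of the horizon forces a loss, then a
single hard family of demand patterns can be rescaled to every time scale
around one stationary distribution. We combine this with standard
change-of-measure arguments \citep[Chapter~2]{tsybakov_2009}. The sampling
design builds on the fact, used by \citet{vera_banerjee_2021} and
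\citet{li_zhang_2026}, that a forecast needs only a fixed accuracy. Its
spacing is borrowed from rational approximation, where root-exponential rates
go back to \citet{newman_1964} and such grids are known as tapered exponential
clustering \citep{trefethen_et_al_2021}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:algorithm} describes
the policy and states the results. Section~\ref{sec:fluid} proves the rescaling
property, and Section~\ref{sec:analysis} proves the general regret bounds.
Section~\ref{sec:examples} treats the special cases, and
Section~\ref{sec:conclusion} lists open questions. One proof is deferred to the
appendix.

\section{Model and problem formulation}\label{sec:model}

\subsection{Online resource allocation}

An \emph{instance} has $d$ resources, a vector $b\in\R_+^d$, and $m\ge2$ request
types. Type $j$ has actions $a=0,1,\ldots,K_j$, with rewards $r_{ja}\ge0$ and
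consumption vectors $w_{ja}\in\R_+^d$. Action $0$ is rejection and has
$r_{j0}=0$ and $w_{j0}=0$. We assume that $r_{\max}:=\max_{j,a}r_{ja}>0$ and
that some $w_{ja}$ is nonzero. In period $t\in[T]$, a policy sees the type
$J_t$ and picks an action $U_t$. Its total consumption may never exceed $Tb$.
Let $\REV$ be its total reward, and let $\OPT\ge\REV$ be the largest reward
attainable with knowledge of $J_1,\ldots,J_T$.

Write $s_t:=T-t+1$. Let $N^t\in\R^m$ count the types among $J_t,\ldots,J_T$,
with $N:=N^1$ and $N^{T+1}:=0$, and let $\nu_t:=N^t/s_t$. Unless marked
otherwise, norms and distances are in $\ell_1$. Logarithms are natural, and
$\mathbf e_j$ is the $j$th unit vector. The letters $c$ and $C$ denote positive
constants that may change between occurrences. They never depend on $T$, on the
number of samples, or on the arrival probabilities beyond their lower bound.

An allocation is a vector $x=(x_{ja})$ with $K:=\sum_j(K_j+1)$ coordinates,
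\emph{including} those for rejection. Let $(Ax)_j:=\sum_ax_{ja}$,
$Wx:=\sum_{j,a}w_{ja}x_{ja}$, and $Q:=\{x\ge0:Wx\le b\}$. The fluid LP with
demand $y\in\R_+^m$ is
\[
    V(y):=\max\{r^\top x:x\in Q,\ Ax=y\}.
\]
Its optimal set $\cO(y)$ is a nonempty polytope, and $V$ is concave. The
\emph{gap} of $x\in Q$ is $g(x):=V(Ax)-r^\top x\ge0$. Rounding down an optimal
solution shows that
\begin{equation}\label{eq:rounding}
    TV(N/T)-Kr_{\max}\le\OPT\le TV(N/T).
\end{equation}

\subsection{Arrivals and samples}

For $0<\delta<1/m$, let $\Delta_\delta$ be the set of probability vectors on
$[m]$ with all entries at least $\delta$. A \emph{schedule} is a sequence
$p=(p_1,\ldots,p_T)\in\Delta_\delta^T$. Under $p$, the types are independent
and $J_t$ has distribution $p_t$. We write $\bar p_t:=\E\nu_t$ and
$\Reg(\mu,p):=\E[\OPT-\REV]$ for the regret of a policy $\mu$.

Before the first period, an \emph{$n$-sample policy} names at most $n$ periods,
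one after another. Naming period $t$ returns a fresh draw from $p_t$,
independent of the arrivals. Each choice may be random and may depend on the
earlier answers. The policy may know the instance, $T$, and $\delta$. The
minimax regret is
\[
    \cR_\delta(T,n):=\inf_{\mu}\ \sup_{p\in\Delta_\delta^T}\Reg(\mu,p),
\]
where $\mu$ ranges over the $n$-sample policies. Our lower bounds allow a period
to be named repeatedly. Our policies name distinct periods and do not adapt, so
they read at most $n$ entries of the historical path in Model~3 of
\citet{li_zhang_2026}.

\subsection{Conflicts}

The classification uses a deterministic version of the problem on the time
interval $[0,1]$. A \emph{$\delta$-profile} is a right-continuous step function
$\phi:[0,1)\to\Delta_\delta$ with finitely many steps. Its cumulative demand is
$Y_\phi(u):=\int_0^u\phi(v)\,dv$. A \emph{plan} for $\phi$ is a coordinatewise
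nondecreasing function $x:[0,1]\to Q$ with $Ax(u)=Y_\phi(u)$ for all $u$. Every
plan satisfies $\norm{x(u)-x(v)}=|u-v|$.

A \emph{strategy} for a finite set $S$ of profiles assigns a plan $x_\phi$ to
each $\phi\in S$, in such a way that $x_\phi=x_\psi$ on $[0,u]$ whenever
$\phi=\psi$ on $[0,u)$. This is the nonanticipativity constraint of stochastic
programming \citep{rockafellar_wets_1991}. The loss of the strategy is
$\sum_{\phi\in S}g(x_\phi(1))$. Let $L(S)$ be the smallest loss of a strategy.
Rejecting everything is a strategy, and the minimum is attained by the
Arzel\`a--Ascoli theorem.

A finite set $S$ of $\delta$-profiles is a \emph{$\delta$-conflict} if
$L(S)>0$. We say that $S$ has \emph{length at most $\sigma$} if all its
profiles agree on $[0,1-\sigma)$. With $\sup\emptyset:=0$, define
\begin{align*}
    \delta_1&:=\sup\{\delta:\text{there is a $\delta$-conflict}\},\\
    \delta_2&:=\sup\{\delta:\text{there are $\delta$-conflicts of arbitrarily small length}\}.
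\end{align*}
These numbers depend only on the instance, and $0\le\delta_2\le\delta_1\le1/m$.
Note that a $\delta$-conflict is also a $\delta'$-conflict for every
$\delta'<\delta$.

\section{Algorithm and main results}\label{sec:algorithm}

\subsection{The policy}\label{subsec:policy}

Fix $\beta>0$ and define
\begin{equation}\label{eq:grid}
    a_i:=T\exp\bigl(\beta(\sqrt i-\sqrt n)\bigr),\qquad i=0,1,\ldots,n.
\end{equation}
For $i\in[n]$, \emph{stratum} $i$ consists of the periods with
$a_{i-1}<s_t\le a_i$. In each nonempty stratum, independently, we sample one
uniformly random period and set $\widehat J_t$ equal to the answer for all
periods $t$ of the stratum. If $s_t\le a_0$, we set $\widehat J_t:=1$. The
forecast of $\nu_t$ is
\begin{equation}\label{eq:forecast}
    \eta_t:=\frac1{s_t}\sum_{t'=t}^T\mathbf e_{\widehat J_{t'}}.
\end{equation}

We pass this forecast to Algorithm~1 of \citet{li_zhang_2026}, which we call
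the \emph{first-order policy}. In each period it takes one projected gradient
step, for a uniformly random type, on a penalized form of the fluid LP. Its
step-size parameters are fixed at any admissible values. We need only the
following guarantee, which is the bound established in the proof of their
Theorem~3.1, in their Section~5.4.

\begin{lemma}[\citealp{li_zhang_2026}]\label{lem:lz}
Fix an instance and constants $D,p_0>0$. There are $\rho>0$ and $C$ with the
following property. For every $T$, every arrival distribution, and every
sequence of probability vectors $\eta_t$ that is available before period $1$
and always satisfies $\norm{\eta_{t+1}-\eta_t}_2\le D/\min\{t,s_t\}$, the
regret of the first-order policy is at most
\[
    C\Bigl(1+\sum_{t=1}^T\Prob\bigl(\norm{\eta_t-\nu_t}_2>\rho
    \ \text{or}\ \eta_{t,J_t}<p_0\bigr)\Bigr).
\]
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{thm:trichotomy}
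Fix an instance and $\delta\in(0,1/m)$. There are constants $c,C>0$ such that
the following hold for all $T\ge1$ and $n\ge0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $\delta>\delta_1$, then $\cR_\delta(T,n)\le C$.
\item If $\delta_2<\delta<\delta_1$, then
$cTe^{-Cn}-1\le\cR_\delta(T,n)\le C\bigl(1+Te^{-cn}\bigr)$.
\item If $\delta<\delta_2$, then
$cTe^{-C\sqrt n}-1\le\cR_\delta(T,n)\le C\bigl(1+Te^{-c\sqrt n}\bigr)$.
\end{enumerate}
\end{theorem}

The upper bound in (iii) holds for every $\delta$, including $\delta_1$ and
$\delta_2$, and it is attained without solving an LP.

\begin{theorem}\label{thm:first-order}
Fix an instance, $\delta\in(0,1/m)$, and $\beta>0$. The first-order policy with
the forecast \eqref{eq:forecast} has regret at most $C(1+Te^{-c\sqrt n})$ for
all $T$, $n$, and $p\in\Delta_\delta^T$.
\end{theorem}

The design \eqref{eq:grid} uses neither the instance nor $\delta$. Hence any
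budget with $n/\log^2T\to\infty$ gives constant regret on all instances at once.

The \emph{two-fare instance} has one resource, $b=1/2$, and three types.
Accepting a request of type $1$ or $2$ uses one unit and earns $2$ or $1$,
respectively. Type $3$ stands for a period without demand and can only be
rejected.

\begin{theorem}\label{thm:two-fare}
Consider the two-fare instance with $\delta<1/5$, and let $\varepsilon\in(0,1)$.
There are constants $c,C>0$ such that, for all $T\ge1$ and $n\ge0$,
\[
    cT\exp\Bigl(-\frac{\delta\sqrt{2n}}{\sqrt{1-3\delta}}\Bigr)-1
    \le\cR_\delta(T,n)
    \le C\Bigl(1+T\exp\bigl(-(1-\varepsilon)\delta\sqrt{2n}\bigr)\Bigr).
\]
\end{theorem}

In particular, with $n=\lceil\gamma\log^2T/(2\delta^2)\rceil$ samples, the
minimax regret is bounded if $\gamma>1$ and grows polynomially in $T$ if
$\gamma<1-3\delta$.

\subsection{Overview of the analysis}

The rate in case (iii) has the following explanation. Misjudging the demand of
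the last $s$ periods costs order $s$. To keep the regret near $R$, this error
must have probability about $R/s$, which takes order $\log(s/R)$ samples from
periods whose remaining horizon is comparable to $s$. Summing over the dyadic
values of $s$ between $R$ and $T$ gives $n$ of order $\log^2(T/R)$.

To turn this into a lower bound for an arbitrary instance, we need hard
examples at all scales whose losses are proportional to the scale. To defeat
adaptive sampling, they must also be perturbations of the same schedule.
Lemma~\ref{lem:rescaling} provides both properties. Some scale then receives
few samples, and a change of measure completes the argument.

If there are no short conflicts, then the final portion of the horizon can be
handled without data. Lemma~\ref{lem:tracking} converts a fluid strategy of
zero loss into a policy, which runs the strategy on a virtual demand that stays
ahead of the real demand. This policy needs only one rough estimate of the
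total demand, and in case (i) it needs none.

\section{Properties of the fluid LP}\label{sec:fluid}

\subsection{Sensitivity results}

There is a constant $H\ge1$, depending only on the instance, such that, for all
$y,y'\in\R_+^m$ and $x\in Q$,
\begin{align}
    |V(y)-V(y')|&\le H\norm{y-y'},\label{eq:lipschitz}\\
    \dist\bigl(x,\cO(y)\bigr)&\le H\bigl(\norm{Ax-y}+g(x)\bigr).\label{eq:error-bound}
\end{align}
Both follow from Theorems~2.2 and~2.4 of \citet{mangasarian_shiau_1987}; see
also \citet[Lemmas~4.1 and~4.2]{li_zhang_2026}. Those results show that
$\dist(x,\cO(Ax))$ is at most a constant times $g(x)$, and that $\cO(y)$ is
Lipschitz in $y$ in the Hausdorff distance.

\subsection{Rescaling a conflict}

Given $y\in\Delta_\delta$ and $\theta\in(0,1]$, we compress a profile $\phi$
into the last fraction $\theta$ of the horizon by setting
\[
    \phi^\theta(u):=y\quad(u<1-\theta),
    \qquad
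    \phi^\theta(1-\theta+\theta u):=\phi(u)\quad(0\le u<1).
\]
Let $S^\theta:=\{\phi^\theta:\phi\in S\}$.

\begin{lemma}\label{lem:rescaling}
Suppose that there are $\delta$-conflicts of arbitrarily small length. Then
there are $y\in\Delta_\delta$, a $\delta$-conflict $S$, and $c_0>0$ such that
$L(S^\theta)\ge c_0\theta$ for every $\theta\in(0,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: The choice of $y$ and $S$.}
Take $\delta$-conflicts $S_k$ of length at most $\sigma_k$, where
$1>\sigma_k\to0$. Let $z^k$ be the common value of $Y_\phi(1-\sigma_k)$ for
$\phi\in S_k$. Along a subsequence, $z^k$ converges to some
$y\in\Delta_\delta$.

Fix $x^*$ in the relative interior of $\cO(y)$. An inequality defining $Q$ that
is tight at $x^*$ is tight on all of $\cO(y)$. The other inequalities hold on a
ball of some radius $\varepsilon>0$ around $x^*$. Therefore, for every
$\theta>0$,
\begin{equation}\label{eq:blow-up}
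    x^0\in\cO(y),\quad x\in Q,\quad\norm{x-x^0}\le\varepsilon\theta
    \quad\Longrightarrow\quad x^*+\frac{x-x^0}{\theta}\in Q.
\end{equation}
Let $\alpha:=\varepsilon/(3H+2)$, and choose $k$ with $\sigma_k\le\alpha$ and
$\norm{z^k-y}\le\alpha$. Write $S$, $\sigma$, and $z$ for $S_k$, $\sigma_k$,
and $z^k$, and set $c_0:=\min\{\alpha,L(S)\}$.

\medskip\noindent\emph{Step 2: From a strategy for $S^\theta$ to a strategy for $S$.}
Suppose that a strategy for $S^\theta$ has loss less than $c_0\theta$. For
$\phi\in S$, let $\xi_\phi(u)$ be the value of its plan for $\phi^\theta$ at
time $1-\theta+\theta u$. Then
\begin{equation}\label{eq:compressed-demand}
    A\xi_\phi(u)=(1-\theta)y+\theta Y_\phi(u).
\end{equation}
Fix $\psi\in S$. Since $\norm{Y_\psi(1)-y}\le\sigma+\alpha\le2\alpha$ and
$g(\xi_\psi(1))\le\alpha\theta$, \eqref{eq:error-bound} gives $x^0\in\cO(y)$
with $\norm{\xi_\psi(1)-x^0}\le3H\alpha\theta$. The point $\xi_\phi(1-\sigma)$
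does not depend on $\phi$, and each $\xi_\phi(u)$ with $u\ge1-\sigma$ is within
$\sigma\theta$ of it. All these points are therefore within
$(3H+2)\alpha\theta=\varepsilon\theta$ of $x^0$. By \eqref{eq:blow-up},
\[
    x'_\phi(u):=x^*+\frac{\xi_\phi(u)-x^0}{\theta}\in Q,
    \qquad 1-\sigma\le u\le1.
\]
This function is nondecreasing, and $Ax'_\phi(u)=Y_\phi(u)$ by
\eqref{eq:compressed-demand}. For $u<1-\sigma$, set
$x'_{\phi,ja}(u):=x'_{\phi,ja}(1-\sigma)\,Y_{\phi,j}(u)/z_j$, which does not
depend on $\phi$. Each $x'_\phi$ is a plan for $\phi$. These plans inherit
nonanticipativity from the $\xi_\phi$, so they form a strategy for $S$.

\medskip\noindent\emph{Step 3: Its loss.}
By \eqref{eq:compressed-demand} and the concavity of $V$,
\[
    r^\top\xi_\phi(1)\ge(1-\theta)V(y)+\theta V(Y_\phi(1))-g(\xi_\phi(1)).
\]
Since $r^\top x^*=r^\top x^0=V(y)$, it follows that
$g(x'_\phi(1))\le g(\xi_\phi(1))/\theta$. The new strategy thus has loss less
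than $c_0\le L(S)$, which is a contradiction.
\end{proof}

\section{Regret analysis}\label{sec:analysis}

\subsection{Lower bounds}

A $\delta$-profile $\phi$ defines a schedule $p^\phi$ by
$p^\phi_t:=T\int_{(t-1)/T}^{t/T}\phi(u)\,du$.

\begin{lemma}\label{lem:no-samples}
For every finite set $S$ of $\delta$-profiles and every $0$-sample policy $\mu$,
\[
    \sum_{\phi\in S}\Reg(\mu,p^\phi)\ge TL(S)-|S|\,(Hm+Kr_{\max})\sqrt T.
\]
\end{lemma}

\begin{proof}
Let $\pi^\phi_t(a\mid j):=\Prob(U_t=a\mid J_t=j)$ under $p^\phi$. By
independence, this probability depends on the schedule only through
$p^\phi_1,\ldots,p^\phi_{t-1}$. Let $x_\phi(0):=0$, and let $x_{\phi,ja}$ grow
at the rate $\phi_j(u)\pi^\phi_t(a\mid j)$ for $u\in[(t-1)/T,t/T)$. Then
$Ax_\phi(u)=Y_\phi(u)$, and $Tx_{\phi,ja}(1)$ is the expected number of type
$j$ requests that receive action $a$. In particular, $Wx_\phi(1)\le b$ and
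$\E\REV=Tr^\top x_\phi(1)$. Since $x_\phi(u)$ depends only on the restriction of
$\phi$ to $[0,u)$, these plans form a strategy.

By \eqref{eq:rounding}, \eqref{eq:lipschitz}, and
$\E\norm{N-TY_\phi(1)}\le m\sqrt T$, we have
$\E\OPT\ge TV(Y_\phi(1))-Hm\sqrt T-Kr_{\max}$. Hence
$\Reg(\mu,p^\phi)\ge Tg(x_\phi(1))-(Hm+Kr_{\max})\sqrt T$. Summing over $\phi$
proves the lemma.
\end{proof}

For $\cI\subseteq[T]$, let $n(\cI)$ be the number of samples that a policy takes
from periods in $\cI$.

\begin{lemma}\label{lem:change-of-measure}
Let $q\in\Delta_\delta^T$, and let $P\subseteq\Delta_\delta^T$ be a finite
family of schedules that agree with $q$ outside $\cI$. Suppose that every
$0$-sample policy has total regret at least $\ell\ge0$ over $P$. Then every
$n$-sample policy $\mu$ satisfies
$\sum_{p\in P}\Reg(\mu,p)\ge\ell\,\delta^{\E_qn(\cI)}$.
\end{lemma}

\begin{proof}
Let $\omega$ consist of the random seed of $\mu$ and the answers to its
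queries. Given $\omega$, the policy acts as a $0$-sample policy $\mu_\omega$,
and the arrivals are independent of $\omega$. The density of $\omega$ under
$p\in P$ with respect to $q$ is a product of $n(\cI)$ ratios of probabilities,
each at least $\delta$. Since regret is nonnegative,
\[
    \sum_{p\in P}\Reg(\mu,p)
    \ge\E_q\Bigl[\delta^{n(\cI)}\sum_{p\in P}\Reg(\mu_\omega,p)\Bigr]
    \ge\ell\,\E_q\delta^{n(\cI)}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\delta<\delta_1$, then $\cR_\delta(T,n)\ge cTe^{-Cn}-1$. If
$\delta<\delta_2$, then $\cR_\delta(T,n)\ge cTe^{-C\sqrt n}-1$.
\end{proposition}

\begin{proof}
By decreasing $c$, we may assume that $T$ exceeds any fixed constant. If
$\delta<\delta_1$, take a $\delta$-conflict $S$. By Lemma~\ref{lem:no-samples},
we can apply Lemma~\ref{lem:change-of-measure} to its schedules with $\cI=[T]$
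and $\ell=TL(S)/2$. This gives $\cR_\delta(T,n)\ge TL(S)\delta^n/(2|S|)$.

Now let $\delta<\delta_2$, and take $y$, $S$, and $c_0$ from
Lemma~\ref{lem:rescaling}. Let $q$ be the constant schedule $y$. For $i\ge0$,
define
\[
    \lambda:=\min\Bigl\{\frac12,\frac{c_0}{8r_{\max}|S|}\Bigr\},
    \qquad h_i:=\lceil\lambda^iT\rceil,
    \qquad \cI_i:=\{t:h_{i+1}<s_t\le h_i\}.
\]
The sets $\cI_i$ are disjoint. With $\theta=\lambda^i$, the schedule of each
profile in $S^\theta$ equals $y$ when $s_t>h_i$. Reset it to $y$ also in the
last $h_{i+1}$ periods. This gives a family $P_i$, indexed by $S$, whose
members agree with $q$ outside $\cI_i$.

Changing the last $h_{i+1}$ requests changes $\OPT$ by at most
$r_{\max}h_{i+1}$, and the same is true of the reward of a $0$-sample policy.
By Lemmas~\ref{lem:rescaling} and~\ref{lem:no-samples}, every such policy has
total regret over $P_i$ at least
\[
    c_0\lambda^iT-C\sqrt T-2r_{\max}|S|(\lambda^{i+1}T+1)
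    \ge\frac{c_0}2\lambda^iT,
\]
provided that $\lambda^i\ge T^{-1/3}$ and $T$ is large.

Suppose that $\lambda^{\sqrt n}\ge T^{-1/3}$, and fix an $n$-sample policy.
There are more than $\sqrt n$ integers $i$ with $0\le i\le\sqrt n$, so one of
them satisfies $\E_qn(\cI_i)\le\sqrt n$. By Lemma~\ref{lem:change-of-measure},
some schedule in $P_i$ has regret at least
$c_0T(\lambda\delta)^{\sqrt n}/(2|S|)$. If instead
$\lambda^{\sqrt n}<T^{-1/3}$, then the claimed bound is negative as soon as
$c\le1$ and $C\ge3\log(1/\lambda)$.
\end{proof}

\subsection{Accuracy of the forecast}

\begin{lemma}\label{lem:forecast}
Let $\beta,\rho>0$ and $0<\alpha<\min\{\beta,8\rho^2/\beta\}$. There is a
constant $C$, depending only on these three numbers, such that the forecast
\eqref{eq:forecast} satisfies, for every schedule and every $h\in[0,1]^m$,
\[
    \sum_{t=1}^T\Prob\bigl(|h^\top(\eta_t-\bar p_t)|>\rho\bigr)
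    \le C\bigl(1+Te^{-\alpha\sqrt n}\bigr).
\]
\end{lemma}

\begin{proof}
Let $d_i:=a_i-a_{i-1}$. Since $a_i=a_0e^{\beta\sqrt i}$, the ratios below depend
only on $\beta$ and $i$. As $i\to\infty$,
\[
    \frac{a_0+d_{i+1}}{a_i}\to0,
    \qquad
    \frac{\sum_{l=1}^id_l^2}{a_i^2/\sqrt i}\to\frac\beta4.
\]
The second limit follows from the Stolz--Ces\`aro theorem, because
$d_i^2\sim\beta^2a_i^2/(4i)$ and the increment of $a_i^2/\sqrt i$ is asymptotic
to $\beta a_i^2/i$. Choose $\varepsilon\in(0,1)$ with
$8\rho^2(1-\varepsilon)^2\ge(1+2\varepsilon)\alpha\beta$. Then choose $i_0\ge1$
such that, for $i\ge i_0$, the first ratio is at most $\varepsilon\rho/2$ and
the second is at most $(1+\varepsilon)\beta/4$.

At most $a_0e^{\beta\sqrt{i_0}}+2/(\varepsilon\rho)$ periods have
$s_t\le a_0e^{\beta\sqrt{i_0}}$ or $s_t<2/(\varepsilon\rho)$. Since
$a_0=Te^{-\beta\sqrt n}$, their number is within the claimed bound. Fix any
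other period $t$, write $s=s_t$, and let $i\ge i_0$ satisfy $a_i<s\le a_{i+1}$.
The periods $t,\ldots,T$ consist of the strata $1,\ldots,i$ and at most
$a_0+d_{i+1}+1\le\varepsilon\rho s$ further periods.

Let stratum $l$ have $k_l\le d_l+1$ periods. Its contribution to
$sh^\top\eta_t$ lies in $[0,k_l]$, and its mean equals the contribution of the
stratum to $sh^\top\bar p_t$. These contributions are independent. Moreover,
$k_l^2\le d_l^2+d_l+k_l$, so $\sum_{l\le i}k_l^2\le\sum_{l\le i}d_l^2+2s$.
The inequality of \citet{hoeffding_1963} gives
\[
    \Prob\bigl(|h^\top(\eta_t-\bar p_t)|>\rho\bigr)
    \le2\exp\Bigl(-\frac{2(1-\varepsilon)^2\rho^2}
        {(1+\varepsilon)\beta/(4\sqrt i)+2/s}\Bigr).
\]
If $2/s\le\varepsilon\beta/(4\sqrt i)$, this is at most $2e^{-\alpha\sqrt i}$.
Otherwise, it is at most $2e^{-cs}$, which is summable over $s$. Finally,
$s\le a_0e^{\beta(\sqrt i+1)}$ implies
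$e^{-\alpha\sqrt i}\le e^\alpha(a_0/s)^{\alpha/\beta}$, and
\[
    \sum_{s=1}^T\Bigl(\frac{a_0}s\Bigr)^{\alpha/\beta}
    \le\frac{T(a_0/T)^{\alpha/\beta}}{1-\alpha/\beta}
    =\frac{Te^{-\alpha\sqrt n}}{1-\alpha/\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first-order}]
For $t<T$, we have
$\eta_{t+1}-\eta_t=(\eta_t-\mathbf e_{\widehat J_t})/(s_t-1)$, whose Euclidean
norm is at most $2\sqrt2/s_t$. Take $\rho$ from Lemma~\ref{lem:lz} with
$D=2\sqrt2$ and $p_0=\delta/2$, and let $\rho':=\min\{\rho/(2m),\delta/2\}$. The
event in that lemma can occur only if some coordinate of $\eta_t$ or $\nu_t$
differs from that of $\bar p_t$ by more than $\rho'$. For $\nu_t$, this has
probability at most $2m\exp(-2\rho'^2s_t)$, which is summable. For $\eta_t$, we
apply Lemma~\ref{lem:forecast} with tolerance $\rho'$ and $h=\mathbf e_j$ for
each $j$.
\end{proof}

\subsection{Instances without short conflicts}

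\begin{lemma}\label{lem:tracking}
Let $\delta'\in(0,1/m)$ and $\sigma\in(0,1]$, and suppose that no
$\delta'$-conflict has length at most $\sigma$. Let $z\in\Delta_{\delta'}$, and
define
\[
    \tau:=\lfloor\sigma T\rfloor,
    \qquad G:=(T-\tau)z+\delta'\tau\one,
    \qquad D_j:=\max_{1\le t\le T+1}\bigl(\delta's_t-N^t_j\bigr).
\]
There is a $0$-sample policy that satisfies, on every arrival sequence,
\[
    \OPT-\REV\le C\Bigl(1+\sum_{j=1}^mD_j+\norm{\pos{G-N}}\Bigr),
\]
where $C$ depends only on the instance.
\end{lemma}

\begin{proof}
\emph{Step 1: The virtual allocation.}
Let $\kappa:=1-m\delta'$ and $v_j:=\delta'\one+\kappa\mathbf e_j\in\Delta_{\delta'}$.
Associate with each word $(j_1,\ldots,j_\tau)\in[m]^\tau$ the profile that
equals $z$ on $[0,1-\tau/T)$ and then takes the values
$v_{j_1},\ldots,v_{j_\tau}$ on consecutive intervals of length $1/T$. This
finite set of profiles has length at most $\sigma$, so it has a strategy of
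zero loss.

The policy builds a word one letter at a time. Suppose that the word so far has
$l$ letters, of which $Z_j$ equal $j$. By nonanticipativity, the plans of all
its completions agree at time $1-(\tau-l)/T$. Let $\widetilde X$ be $T$ times
their common value. The vector $\widetilde X$ is nondecreasing as letters are
added, and
\begin{equation}\label{eq:virtual-demand}
    W\widetilde X\le Tb,
    \qquad
    A\widetilde X=G+\kappa Z-\delta'(\tau-l)\one.
\end{equation}

\medskip\noindent\emph{Step 2: The policy.}
The policy starts with the empty word and a counter $X=0\in\R^K$. After seeing
$J_t$, it knows the counts $M^t:=N-N^{t+1}$ of the requests so far, and it sets
$F^t:=M^t+\delta'(T-t)\one$. As long as $l<\tau$ and some $j$ satisfies
$G_j+\kappa Z_j<F^t_j$, it appends such a letter $j$. Then, if some action $a$
satisfies $X_{J_ta}+1\le\widetilde X_{J_ta}$, it takes such an action and adds
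one to $X_{J_ta}$. Otherwise, it rejects the request without changing $X$, and
we call the request \emph{unmatched}. Since $X\le\widetilde X$ at all times,
the policy is feasible.

\medskip\noindent\emph{Step 3: The virtual demand.}
Suppose that $l<\tau$ after the letters of period $t$ have been appended. Then
$G+\kappa Z\ge F^t$. The coordinates of the two sides sum to
$T-\kappa(\tau-l)$ and $T-\kappa(T-t)$, so $\tau-l\le T-t$. By
\eqref{eq:virtual-demand}, it follows that $A\widetilde X\ge M^t$. It also
follows that $t<T$, so the word is complete by the end of the horizon.

Let $\widetilde N:=G+\kappa Z$ for the complete word. If the letter $j$ is never
appended, then $\widetilde N_j=G_j$. Otherwise,
$\widetilde N_j\le\max_tF^t_j+1\le N_j+D_j+1$. Since $\widetilde N$ and $N$ both
sum to $T$,
\begin{equation}\label{eq:virtual-error}
    \lVert\widetilde N-N\rVert
    \le2\Bigl(m+\sum_{j=1}^mD_j+\norm{\pos{G-N}}\Bigr).
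\end{equation}

\medskip\noindent\emph{Step 4: The loss.}
Whenever an action is chosen, Step~3 gives
$M^t_j-(A\widetilde X)_j\le|N_j-\widetilde N_j|$, whether or not the word is
complete. If a request of type $j$ is unmatched in period $t$, then
$(AX)_j>(A\widetilde X)_j-(K_j+1)$. The number $M^t_j-(AX)_j$ of unmatched type
$j$ requests so far is then at most $|N_j-\widetilde N_j|+K_j+1$. Hence at most
$\lVert N-\widetilde N\rVert+K$ requests are unmatched in total.

At the end of the horizon, $X\le\widetilde X$ and $\widetilde X$ sums to $T$, so
$\lVert\widetilde X-X\rVert$ is the number of unmatched requests. The strategy
has zero loss, so $r^\top\widetilde X=TV(\widetilde N/T)$. By
\eqref{eq:rounding} and \eqref{eq:lipschitz},
\[
    \OPT-\REV\le H\lVert N-\widetilde N\rVert
       +r_{\max}\bigl(\lVert N-\widetilde N\rVert+K\bigr).
\]
Together with \eqref{eq:virtual-error}, this proves the lemma.
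\end{proof}

\subsection{Proof of Theorem~\ref{thm:trichotomy}}

\begin{proof}
Proposition~\ref{prop:lower} gives both lower bounds, and
Theorem~\ref{thm:first-order} gives the upper bound in (iii). For the other
upper bounds, we use Lemma~\ref{lem:tracking} with some $\delta'<\delta$. Under
every schedule in $\Delta_\delta^T$, Hoeffding's inequality gives
\[
    \E D_j\le\sum_{s\ge1}s\exp\bigl(-2(\delta-\delta')^2s\bigr)<\infty.
\]

For (i), choose $\delta'\in(\delta_1,\delta)$, $\sigma=1$, and any $z$. Then
$G=\delta'T\one$, so $\pos{G_j-N_j}\le D_j$ and the regret is bounded.

For (ii), choose $\delta'\in(\delta_2,\delta)$ and $\sigma\in(0,1]$ such that no
$\delta'$-conflict has length at most $\sigma$. The bound is trivial for $n=0$,
so let $n\ge1$. Sample $\min\{n,T\}$ periods uniformly without replacement, and
let $z$ be a point of $\Delta_\delta$ nearest to the empirical distribution of
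the answers. The answers are distributed as a random subsample of a complete
path. Let $\varepsilon:=\sigma(\delta-\delta')/2$. The inequalities of
\citet{hoeffding_1963} for independent variables and for sampling without
replacement show that $\norm{z-\bar p_1}\le\varepsilon$ and
$\norm{N/T-\bar p_1}\le\varepsilon$, except with probability at most
$C(e^{-cn}+e^{-cT})$. When both hold,
\[
    G_j=Tz_j-\tau(z_j-\delta')
    \le N_j+2\varepsilon T-(\sigma T-1)(\delta-\delta')\le N_j+1.
\]
Since $G_j\le T$ always, $\E\norm{\pos{G-N}}\le C(1+Te^{-cn})$, which proves
(ii).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The two-fare instance}

\begin{proof}[Proof of Theorem~\ref{thm:two-fare}]
Let $B_1:=\lfloor T/2\rfloor$, and let $B_t$ be the number of whole units left
at the start of period $t$. The best reward attainable in hindsight from period
$t$ on is $\min\{B_t,N^t_1\}+\min\{B_t,N^t_1+N^t_2\}$.

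\medskip\noindent\emph{Step 1: The upper bound.}
We use the midpoint threshold of \citet{arlotto_gurvich_2019} and
\citet{vera_banerjee_2021}, with the forecast \eqref{eq:forecast} for
$\beta=\sqrt2\,\delta$. Let $h:=(1,1/2,0)$. While $B_t\ge1$, accept every
request of type $1$, and accept a request of type $2$ if and only if
$B_t\ge s_th^\top\eta_t$.

Consider the reward collected so far plus the best remaining reward. It starts
at $\OPT$ and ends at $\REV$. It drops by one if a type $2$ request is accepted
when $N^t_1\ge B_t$ or rejected when $N^t_1+N^t_2\le B_t$, and it is otherwise
unchanged. A drop thus requires $\nu_{t,1}\ge h^\top\eta_t$ or
$\nu_{t,1}+\nu_{t,2}<h^\top\eta_t$. On the other hand,
\[
    \bar p_{t,1}+\delta/2\le h^\top\bar p_t\le\bar p_{t,1}+\bar p_{t,2}-\delta/2.
\]
For any $\rho<\delta/2$, a drop therefore requires
$|h^\top(\eta_t-\bar p_t)|>\rho$ or $\norm{\nu_t-\bar p_t}\ge\delta/2-\rho$.
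The probabilities of the second event are summable. Since
$8\rho^2/\beta\to\beta$ as $\rho\to\delta/2$, we can choose $\rho$ so that
Lemma~\ref{lem:forecast} applies with $\alpha=(1-\varepsilon)\beta$. This
proves the upper bound.

\medskip\noindent\emph{Step 2: Two schedules at each scale.}
For $\varepsilon_0\ge0$, define
\[
    \zeta:=(1+\varepsilon_0)\delta,\qquad
    \chi:=\frac{2\zeta}{1-\delta},\qquad
    \Gamma:=\frac{(1-\delta)\chi^2}{2(1-\chi^2)},\qquad
    \Gamma^*:=\frac{2\delta^2}{1-3\delta}.
\]
At $\varepsilon_0=0$, we have $\Gamma=\Gamma^*(1-\delta)/(1+\delta)$. Since
$\delta<1/5$, we can fix $\varepsilon_0\in(0,1)$ with $\Gamma<\Gamma^*$ and
$(1-\delta)/2-\zeta\ge\delta$. Let $q$ be the constant schedule with
$q_t=((1-\delta)/2,\delta,(1-\delta)/2)$. For an integer $1\le s\le T/4$, define
$p^+,p^-\in\Delta_\delta^T$ by
\[
    p^\pm_t:=q_t\pm\zeta\,\frac{s_t-1}{s}\,(1,0,-1)\quad\text{if }s_t\le s,
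    \qquad p^\pm_t:=q_t\quad\text{otherwise}.
\]
Fix an $n$-sample policy $\mu$, and let $R:=1+\sup_p\Reg(\mu,p)$. If the policy
accepts $X_j$ requests of type $j$, then
\begin{equation}\label{eq:two-fare-regret}
    \OPT-\REV=\bigl(\min\{B_1,N_1\}-X_1\bigr)
       +\bigl(\min\{B_1,N_1+N_2\}-X_1-X_2\bigr),
\end{equation}
and both terms are nonnegative. Let $\mathcal E:=\{B_{T-s+1}\le s/2\}$.

Under $p^+$, the number of type $1$ requests has mean at least
$s/2+\varepsilon_0\delta s/2-1$ in the last $s$ periods and mean at most
$T/2-\delta T/4$ over the horizon. Except with probability $Ce^{-cs}$, the
former count is at least $s/2+\varepsilon_0\delta s/4$ and the latter is at most
$B_1$. On $\mathcal E$, the first term of \eqref{eq:two-fare-regret} is then at
least $\varepsilon_0\delta s/4$.

Under $p^-$, the number of requests of types $1$ and $2$ has mean at most
$s/2-\varepsilon_0\delta s/2+1$ in the last $s$ periods and mean at least
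$T/2+\delta T/4$ over the horizon. In the same way, except with probability
$Ce^{-cs}$, the second term is at least $\varepsilon_0\delta s/4$ on
$\mathcal E^c$. Therefore,
\begin{equation}\label{eq:test-error}
    \Prob_{p^+}(\mathcal E)+\Prob_{p^-}(\mathcal E^c)\le CR/s.
\end{equation}

\medskip\noindent\emph{Step 3: The information in the samples.}
We may assume that exactly $n$ samples are taken. Let sample $i$ be taken in
period $t_i$. Set $u_i:=(s_{t_i}-1)/s$ if $s_{t_i}\le s$ and $u_i:=0$ otherwise,
and let $\Lambda_s:=\E_q\sum_iu_i^2$. Let $\xi_i$ be $1$, $0$, or $-1$ when the
answer is type $1$, $2$, or $3$, respectively. The event $\mathcal E$ is
determined by the seed, the samples, and the first $T-s$ arrivals. The density
of these data under $p^\pm$ with respect to $q$ is
$\mathcal L^\pm=\prod_i(1\pm\chi u_i\xi_i)$, and
\[
    \log\min\{\mathcal L^+,\mathcal L^-\}
    =\frac12\sum_i\xi_i^2\log(1-\chi^2u_i^2)
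     -\Bigl|\sum_i\xi_i\artanh(\chi u_i)\Bigr|.
\]
Under $q$, given $t_i$ and the earlier samples, $\xi_i$ has mean zero and second
moment $1-\delta$. The first term thus has expectation at least
$-\Gamma\Lambda_s$. The sum in the second term is a martingale with second
moment at most $\artanh^2(\chi)\Lambda_s$. By Jensen's inequality and
$\Gamma<\Gamma^*$, the left side of \eqref{eq:test-error} is at least
\[
    \E_q\min\{\mathcal L^+,\mathcal L^-\}
    \ge\exp\bigl(-\Gamma\Lambda_s-\artanh(\chi)\sqrt{\Lambda_s}\bigr)
    \ge c\exp(-\Gamma^*\Lambda_s).
\]
Hence there is $c_1\in(0,1]$, depending only on $\delta$, such that
\begin{equation}\label{eq:one-scale}
    R\ge c_1s\exp(-\Gamma^*\Lambda_s),\qquad1\le s\le T/4.
\end{equation}

\medskip\noindent\emph{Step 4: Summing over the scales.}
Every integer $k\ge1$ satisfies $(k-1)^2\sum_{s\ge k}s^{-3}\le1/2$. Since $q$
does not depend on $s$, this gives $\sum_s\Lambda_s/s\le n/2$. For $T\ge4$,
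\eqref{eq:one-scale} now yields
\[
    \frac{\Gamma^*n}2
    \ge\sum_{s\le T/4}\frac1s\pos{\log\frac{c_1s}R}
    \ge\int_1^{T/4}\pos{\log\frac{c_1u}{2R}}\frac{du}u
    =\frac12\pos{\log\frac{c_1T}{8R}}^2.
\]
Thus $R\ge(c_1T/8)\exp(-\sqrt{\Gamma^*n})$. This also holds for $T<4$, because
$R\ge1$, and it proves the lower bound.
\end{proof}

\begin{remark}
If each of the $n\ge1$ sampled periods is uniformly distributed on $[T]$, then
$\Lambda_s\le ns/T$. Taking $s=\lfloor T/(4n)\rfloor$ in \eqref{eq:one-scale}
gives $R\ge cT/n$, which is trivial if $s=0$. Constant regret then requires
$n=\Omega(T)$.
\end{remark}

\subsection{Fulfillment from two warehouses}

Consider two resources with $b=(2/3,2/3)$ and three types. Type $1$ can be
served by one unit of resource $1$, type $2$ by one unit of resource $2$, and
type $3$ by one unit of either. Each served request earns $1$.

\begin{proposition}\label{prop:warehouses}
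This instance has $\delta_2=0$ and $1/6\le\delta_1\le2/9$. Constant regret thus
takes $\Theta(\log T)$ samples if $\delta<1/6$, and none if $\delta>2/9$.
\end{proposition}

\begin{proof}
For a probability vector $y$, we have
$V(y)=\min\{y_1,2/3\}+\min\{y_2,2/3\}+y_3$. Let $\delta<1/6$, and choose $u_0>0$
with $(1-u_0)(1-2\delta)>2/3$. Consider two profiles that are uniform on
$[0,u_0)$ and afterward equal $(1-2\delta,\delta,\delta)$ and
$(\delta,1-2\delta,\delta)$, respectively. A plan with zero gap must serve all
type $3$ demand from resource $2$ under the first profile, and from resource $1$
under the second. Such plans disagree at time $u_0$, so the two profiles form a
conflict.

Next, consider a finite set of profiles whose total type $1$ demands all lie in
an interval $[l,l+1/3]$. Serve types $1$ and $2$ up to an amount of $2/3$ each.
Serve type $3$ from resource $1$ up to an amount of $\pos{1/3-l}$, and from
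resource $2$ afterward. Let $y$ be the total demand. If resource $1$ serves any
type $3$ demand, its load is at most $y_1+1/3-l\le2/3$. If resource $2$ does,
its load is at most $1-y_1-\pos{1/3-l}\le2/3$. So this is a strategy, and it
earns $V(y)$ on each profile.

In a set of $\delta$-profiles of length at most $\sigma$, the total type $1$
demands differ by at most $\sigma(1-3\delta)$. Hence no conflict has length at
most $1/3$, and there is no conflict at all if $\delta\ge2/9$.
\end{proof}

\subsection{Network revenue management}

In NRM, each request is either accepted or rejected, so $K_j\le1$. The edge
directions of the feasible sets of the fluid LP belong to a finite set that
does not depend on $y$. Hence $\cO(y)$ is a single point for every $y$ unless
the rewards lie in a finite union of hyperplanes. This condition does not
exclude degenerate capacities.

\begin{proposition}\label{prop:nrm}
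If $K_j\le1$ for all $j$ and $\cO(y)$ is a single point for every $y$, then
$\delta_1=\delta_2$.
\end{proposition}

The proof is in Appendix~\ref{app:nrm}. For such an instance and every
$\delta\ne\delta_1$, either no data are needed or $\Theta(\log^2T)$ samples are
needed. In the latter case, the first-order policy with the forecast
\eqref{eq:forecast} uses the optimal order of samples.

\section{Concluding remarks}\label{sec:conclusion}

The complete historical path in the constant-regret guarantee of
\citet{li_zhang_2026} can be replaced by $O(\log^2T)$ of its entries, and this
order cannot be improved in general. For a given instance, the number of
samples needed depends on whether the fluid problem has no conflicts, only long
conflicts, or arbitrarily short ones.

Several questions remain. Theorem~\ref{thm:trichotomy} does not classify the
boundary values $\delta_1$ and $\delta_2$. The policies for its first two cases
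solve a problem over exponentially many scenarios, and we do not know whether
first-order policies attain those bounds on every instance. It would also be of
interest to determine the constant in the exponent for general instances, and
to decide whether the classification changes when samples may be taken during
the horizon.

\appendix

\section{Proof of Proposition~\ref{prop:nrm}}\label{app:nrm}

\begin{proof}
Let $f_j(y)$ be the amount of type $j$ accepted by the optimal solution for
demand $y$, with $f_j=0$ if $K_j=0$. This function is continuous by
\eqref{eq:error-bound}. Fix $\delta$, and consider the condition that
\begin{equation}\label{eq:slope}
    f_j(z+\sigma y')-f_j(z+\sigma y)\le\sigma y'_j
\end{equation}
for all $j\in[m]$, $\sigma\in[0,1]$, $z\in(1-\sigma)\Delta_\delta$, and
$y,y'\in\Delta_\delta$. We show that there is no $\delta$-conflict if this
condition holds, and that there are arbitrarily short ones if it fails.

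\medskip\noindent\emph{Case 1: The condition holds.}
Fix a type $j$ and a $\delta$-profile with cumulative demand $Y$. The set
$\mathcal Y(u):=Y(u)+(1-u)\Delta_\delta$ of possible total demands shrinks as
$u$ increases. Hence the functions
\[
    \operatorname{acc}(u):=\min_{v\in\mathcal Y(u)}f_j(v),
    \qquad
    \operatorname{rej}(u):=\min_{v\in\mathcal Y(u)}\bigl(v_j-f_j(v)\bigr)
\]
are nonnegative and nondecreasing. Condition \eqref{eq:slope} gives
$\operatorname{acc}(u)+\operatorname{rej}(u)\ge Y_j(u)$. Let the amount of type
$j$ accepted by time $u$ be
\[
    x(u):=\sup_{u'\le u}\pos{Y_j(u')-\operatorname{rej}(u')}.
\]
Then $x(0)=0$ and $x$ is nondecreasing. Since $\operatorname{rej}$ is
nondecreasing, the increments of $x$ are at most those of $Y_j$, so the rejected
amount $Y_j-x$ is also nondecreasing. Moreover, $x\le\operatorname{acc}$ and
$Y_j-x\le\operatorname{rej}$. At $u=1$, these two inequalities give
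$x(1)=f_j(Y(1))$. Applying this rule to every type gives a plan with zero gap.
Its value at time $u$ depends only on the profile before $u$, so there is no
$\delta$-conflict.

\medskip\noindent\emph{Case 2: The condition fails.}
By continuity, \eqref{eq:slope} fails for some $\sigma>0$ and some $y,y'$ in the
relative interior of $\Delta_\delta$. The segment from $z+\sigma y$ to
$z+\sigma y'$ then lies in this relative interior. Cut it into $k$ equal pieces,
and let $h:=\sigma/k$. One piece, from $v$ to $v':=v+h(y'-y)$, satisfies
$f_j(v')-f_j(v)>hy'_j$. For all large $k$, the vector $(v-hy)/(1-h)$ belongs to
$\Delta_\delta$.

Consider the two profiles that equal this vector on $[0,1-h)$ and afterward
equal $y$ and $y'$, respectively. Their total demands are $v$ and $v'$. If a
strategy has zero gap on the first, then it accepts at most $f_j(v)$ of type $j$
by time $1-h$. On the second, it then accepts at most $f_j(v)+hy'_j<f_j(v')$ in
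total, so its gap is positive. The two profiles therefore form a
$\delta$-conflict of length at most $h$, and $h$ is arbitrarily small.
\end{proof}

\end{document}
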